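# Normality of Quantile Regression in Growing Dimension via Self-Influences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many covariates quantile regression can use before its classical normal approximation breaks down. For any fixed design with $n$ samples, $d$ covariates and largest leverage $h$, we show that every linear contrast is asymptotically normal when $hd\to0$. For balanced designs this reads $d^2/n\to0$, whereas the best general results known to us require $d^3/n\to0$ with additional logarithmic factors. Huber conjectured the condition $hd\to0$ for smooth robust losses, and we prove that case for every design as well. Our main tool bounds the influence of a sample on a contrast by its influence on its own prediction, and needs no curvature of the empirical loss. We also show that the threshold is sharp. Beyond it, median regression can fail even with Gaussian errors, where it has no bias.

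## 1 Introduction

Quantile regression [1], which includes least absolute deviations (LAD), is a standard tool for prediction under heavy-tailed or heteroscedastic noise. Its confidence intervals rest on a normal approximation that was derived for a fixed number of covariates [1, 2, 3]. Since modern models have many covariates, it matters how fast the dimension $d$ may grow with the sample size $n$.

Huber [4] initiated the study of this question for robust regression. He measured a design by its largest leverage $h$, which is at least $d/n$. He proved normality for smooth losses when $hd^2\to0$, and conjectured that $hd\to0$ suffices [5, Section 7.4].

The quantile loss is harder because it has a kink and no curvature. Existing general analyses compare the estimator with a linear statistic and bound the Euclidean norm of the difference. This approach cannot go past $d\approx n^{1/3}$. Already for $d$ separate sample medians, each standardized coordinate has a remainder of order $h^{1/4}$ [6, 7], so the squared norm has order $d\sqrt h=(d^3/n)^{1/2}$.

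In this work, we bound the remainder one contrast at a time and show that *Huber's condition $hd\to0$ suffices for quantile regression on every design*. The same theorem covers Huber's loss and smooth convex losses with bounded score. We then give designs on which the conclusion fails as soon as $hd$ stays away from zero.

### 1.1 Related work

**Smooth losses in growing dimension:** Yohai and Maronna [8] weakened Huber's sufficient condition to $hd^{3/2}\to0$. Portnoy [9] reached $(d\log n)^{3/2}/n\to0$ under symmetry and further design assumptions. Mammen [10] obtained a normal approximation with an explicit bias when $hn^{1/3}(\log n)^{2/3}\to0$. His expansion covers the conjecture for smooth losses on balanced designs, meaning those with $h=O(d/n)$. For smooth losses, our contribution is to remove any relation between $h$ and $n$.

**Quantile regression in growing dimension:** Welsh [11], He and Shao [12], and Pan and Zhou [13] require $d^3/n\to0$ with additional logarithmic factors. Belloni et al. [14] treat series approximations. He et al. [15] reach $d^{8/3}/n\to0$ by smoothing the loss, which changes the estimator. The closest result is due to Galvao, Gu and Volgushev [16], who reach the quadratic threshold up to logarithms for the special design of panel data with fixed effects. We are not aware of an earlier result at this threshold for general designs.

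**Leave-one-out analysis:** Leave-one-out and Stein-type arguments give normal limits when $d$ is proportional to $n$, for smooth losses and designs that are random or behave like random ones [17, 18, 19]. We borrow the leave-one-out viewpoint from this line of work. We also use two other known ideas. A sample's own LAD prediction is its label clipped to an interval determined by the other samples, as in the theory of strategyproof regression [20, 21]. Averaging the derivative of a convex function over a small perturbation is a standard device for spin glasses [22].

## 2 Problem Definition

We observe $y_i=x_i^\top\beta^*+\varepsilon_i$ for $i\in[n]$. The design $X\in\mathbb R^{n\times d}$ is fixed and has rank $d$, and the errors are independent. We write
$$h=\max_i x_i^\top(X^\top X)^{-1}x_i,\qquad \eta=\sqrt{h\,(d+\log(1/h))}.$$
Note that $\eta\to0$ if and only if $hd\to0$.

The estimator $\hat\beta$ is any measurable minimizer of $\sum_i\ell_i(y_i-x_i^\top\beta)$, and is arbitrary if no minimizer exists. Each loss $\ell_i$ is convex, and we call its right derivative $\psi_i$ the *score*. We assume
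$$\psi_i(+\infty)-\psi_i(-\infty)=1,\qquad \mathbb E\,\psi_i(\varepsilon_i)=0.$$
For a common loss with bounded score, the first condition is only a normalization. All subgradients of $\ell_i$ lie in the interval $I_i=[\psi_i(-\infty),\psi_i(+\infty)]$, which has length one and contains zero. Quantile regression at level $\tau$ has $\psi_i(e)=\tau-\mathbf 1\{e<0\}$.

We use $|\cdot|$ for the Euclidean norm and $\|U\|=(\mathbb E|U|^2)^{1/2}$ for the $L^2$ norm. The operator $\mathbb E_i$ integrates over $\varepsilon_i$ only.

## 3 Normality under Huber's Condition

A linear approximation needs some regularity, which can come from either the loss or the noise. Fix $\Lambda\ge1$.

**Definition 1 (Smooth Regime).** *Every $\psi_i$ has a derivative that is at most $\Lambda$ and is $\Lambda$-Lipschitz, and $\gamma_i:=\mathbb E\psi_i'(\varepsilon_i)\ge1/\Lambda$.*

This regime covers the setting of Huber's conjecture. The errors need not have a density.

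**Definition 2 (Rough Regime).** *For every $i$ there is a compact interval $J_i$, possibly a point, such that $\psi_i$ is constant on each side of $J_i$. On the set of points within distance $1/\Lambda$ of $J_i$, the error $\varepsilon_i$ has a $\Lambda$-Lipschitz density $f_i$ with values in $[1/\Lambda,\Lambda]$. We set $\gamma_i:=\int f_i\,d\psi_i$.*

This regime includes Huber's loss. It also includes quantile regression, with $J_i=\{0\}$ and $\gamma_i=f_i(0)$. The errors need not be symmetric, identically distributed or integrable.

In both regimes $\gamma_i\in[1/\Lambda,\Lambda]$. The classical linear approximation of the contrast $a^\top(\hat\beta-\beta^*)$ is
$$L_a=a^\top H^{-1}\sum_i x_i\psi_i(\varepsilon_i),\qquad H=\sum_i\gamma_ix_ix_i^\top .$$
Let $\alpha=1$ in the smooth regime and $\alpha=1/2$ in the rough regime. Throughout, $C$ and $\eta_0$ denote positive constants that depend only on $\Lambda$, and $C$ may change from line to line.

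**Theorem 3.** *In either regime, suppose $\eta\le\eta_0$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le Ch^2$ such that for every $a\in\mathbb R^d$,*
$$\mathbb E\Big[\big(a^\top(\hat\beta-\beta^*)-L_a\big)^2\,\mathbf 1_\Omega\Big]\le C\eta^{2\alpha}\;a^\top(X^\top X)^{-1}a .$$

For a sample quantile, this recovers the Bahadur–Kiefer order $n^{-1/4}$ of the standardized remainder, up to a logarithm. In growing dimension it gives the following normal approximation, where $\Phi$ is the standard normal distribution function.

**Corollary 4 (Normality of all contrasts).** *In either regime, suppose $\operatorname{Var}\psi_i(\varepsilon_i)\ge1/\Lambda$ for all $i$, and let $\sigma_a^2=\operatorname{Var}L_a$. Then*
$$\sup_{a\ne0}\ \sup_{z\in\mathbb R}\Big|\mathbb P\big(a^\top(\hat\beta-\beta^*)\le z\sigma_a\big)-\Phi(z)\Big|\le C\eta^{1/3}.$$
*In particular, every contrast is asymptotically normal when $hd\to0$.*

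For quantile regression, $\sigma_a^2=\tau(1-\tau)\,a^\top H^{-1}X^\top XH^{-1}a$ is the usual sandwich variance.

The corollary also applies to random designs by conditioning on $X$. For independent isotropic rows with bounded sub-Gaussian norm and $d=o(n)$, standard bounds [23] give $h=O((d+\log n)/n)$ with probability tending to one. Hence $d^2/n\to0$ suffices, with no logarithmic factor.

## 4 Bounding the Remainder Given Self-Influences

We prove Theorem 3 in three steps. After a change of coordinates, we may assume $X^\top X=I$, $\beta^*=0$ and $|a|=1$. We write
$$s_i=\psi_i(\varepsilon_i),\qquad u_i=a^\top H^{-1}x_i,\qquad L_a=\sum_iu_is_i .$$
Then $|x_i|\le\sqrt h$, $\sum_iu_i^2\le\Lambda^2$, $|u_i|\le\Lambda\sqrt h$ and $\|L_a\|\le\Lambda$.

### 4.1 Step 1: Tilting the Estimator

Let $Q(\beta)=\sum_i[\ell_i(\varepsilon_i-x_i^\top\beta)-\ell_i(\varepsilon_i)]$. Set $K=128\Lambda$ and $r=K\eta/\sqrt h$, so that $|x_i^\top\beta|\le K\eta$ whenever $|\beta|\le r$. We assume $\eta\le\eta_0$, where $K\eta_0\le1/(2\Lambda^2)$.

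**Definition 5 (Tilted estimator).** *Fix $\kappa\in(0,\eta/r]$. For $\theta\in\mathbb R^d$, let*
$$\beta(\theta)=\operatorname*{argmin}_{|\beta|\le r}\Big\{Q(\beta)+\frac\kappa2|\beta|^2-\theta^\top\beta\Big\}.$$
*Define $\beta^{(i)}(\theta)$ in the same way, with the $i$-th term of $Q$ deleted.*

By convex duality, both maps are Lipschitz gradients of convex functions of $\theta$. None of our constants depends on $\kappa$, which we later send to zero.

Write $v_i=x_i^\top\beta(\theta)$. The minimizer is characterized by the optimality condition
$$\sum_ig_ix_i+\theta=\kappa\beta(\theta)+\nu,\qquad g_i\in\partial\ell_i(\varepsilon_i-v_i),\tag{1}$$
where $\nu$ is a nonnegative multiple of $\beta(\theta)$ that vanishes unless $|\beta(\theta)|=r$. We fix a measurable choice of the $g_i$.

**Proposition 6 (Localization).** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le Ch^2$ on which $Q$ has a minimizer and all its minimizers satisfy $|\beta|<r$. Moreover, $\|\sum_ig_ix_i\|\le C\eta+2|\theta|$ for every $\theta$.*

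Since $a^\top\beta(\theta)=\sum_iu_i\gamma_iv_i$, the remainder splits into contributions of individual samples:
$$R:=a^\top\beta(\theta)-L_a=\sum_iu_iw_i-a^\top H^{-1}\sum_ig_ix_i,\qquad w_i:=\gamma_iv_i+g_i-s_i.\tag{2}$$
We will bound these contributions in terms of
$$M=1+\sup_{\theta\in\mathbb R^d,\ |b|=1}\frac{\|b^\top\beta(\theta)\|}{1+|\theta|},\qquad N=M(1+|\theta|).$$
At this point we only know that $M\le1+r$.

### 4.2 Step 2: Comparing Influence with Self-Influence

By Eqn.(1), sample $i$ acts on the estimator only through the scalar $g_i\in I_i$. We therefore delete the sample and let this scalar vary freely.

**Definition 7 (Influence and self-influence).** *Fix $\theta$. For $|t|\le1$ and $z\in I_i$, let*
$$A_i(t,z)=a^\top\beta^{(i)}(\theta+ta+zx_i),\qquad V_i(t,z)=x_i^\top\beta^{(i)}(\theta+ta+zx_i).$$
*The influence, the self-influence and the prediction envelope of sample $i$ are, respectively,*
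$$q_i(t)=\int_{I_i}|\partial_zA_i|\,dz,\qquad p_i(t)=\int_{I_i}\partial_zV_i\,dz,\qquad m_i=\sup_{t,z}|V_i(t,z)|.$$

None of these quantities depends on $\varepsilon_i$. The next proposition says that $w_i$ is small, and that it is nearly centered given the other samples.

**Proposition 8 (Single-sample bounds).** *In the rough regime, evaluate $R$, $v_i$ and $w_i$ at the tilt $\theta+ta$, where $|t|\le1$. Then:*

- *(a) As $\varepsilon_i$ varies with the other errors fixed, $R$ stays in an interval of length $q_i(t)+|u_i|$.*
- *(b) $|v_i|\le m_i\le K\eta$ and $\|m_i\|\le C\sqrt h\,N$.*
- *(c) $\mathbb E_i|w_i|\le Cm_i$ and $|\mathbb E_iw_i|\le C(p_i(t)+v_i^2)$.*
- *(d) $0\le p_i(t)\le C\,\mathbb E_i[s_iv_i]$.*

It remains to control the influences. The Jacobian of $(A_i,V_i)$ is symmetric and positive semi-definite, so a sample can move the contrast only while it moves its own prediction. The total self-influence is in turn limited, because at most $d$ residuals can sit at kinks of the loss. This yields our central estimate.

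**Proposition 9 (Total influence).** *In the rough regime, suppose every $\psi_i$ is a step function with finitely many jumps. Let $\delta=\sqrt\eta$, and let $\mathcal T$ be $[0,\delta]$ or $[-\delta,0]$. Let $R_t$ be the remainder at the tilt $\theta+ta$, and set*
$$\bar q_i=\frac1\delta\int_{\mathcal T}q_i(t)\,dt,\qquad \rho^2=\frac1\delta\int_{\mathcal T}\|R_t\|^2\,dt.$$
*Then $\sum_i\|\bar q_i\|^2\le Cd\,(1+\rho^2/\delta^2)$.*

The envelopes contribute a factor $\sqrt h$ to the remainder and the influences contribute a factor $\sqrt d$. Their product is the source of Huber's condition.

### 4.3 Step 3: Closing the Bound

Combining the two previous steps bounds $M$ by a constant plus a small multiple of itself. This gives the following estimate.

**Proposition 10.** *In either regime, for sufficiently small $\eta_0$, every $\theta$ and every unit vector $a$ satisfy*
$$\|a^\top\beta(\theta)-L_a\|\le C(\eta^\alpha+|\theta|).$$

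Theorem 3 follows by placing $a^\top\hat\beta$ between two slightly tilted estimators.

## 5 Designs at the Threshold

We now show that the condition $hd\to0$ cannot be relaxed. Both designs below are balanced and repeat each row $W$ times, where $W\to\infty$. In both, $hd\sim d/W\sim d^2/n$.

### 5.1 Design 1: Separate Groups

The first obstruction is bias. It goes back to Huber [4], and we record a simple instance for quantile regression.

**Proposition 11.** *Repeat each of the rows $e_1,\dots,e_d$ exactly $W=3k+1$ times. Let $\tau=1/3$, let the errors be uniform on $[-1/3,2/3]$, and let $a=(1,\dots,1)$. If $d/W\to c\in(0,\infty)$, then $a^\top(\hat\beta-\beta^*)/\sigma_a$ converges in distribution to $\mathcal N(\sqrt{c/2},1)$.*

### 5.2 Design 2: Groups with a Shared Constraint

Symmetry of the loss and the errors removes the bias, and Huber suggested that $h\to0$ might then suffice [5]. We show that this does not hold for LAD. A sample median does not respond to a sufficiently small tilt, so the estimator can ignore an informative group of samples entirely.

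**Theorem 12.** *Let $W$ be odd and $x_0=\sqrt{B/d}\,(1,\dots,1)$. Repeat each of the rows $x_0,e_1,\dots,e_d$ exactly $W$ times. Consider LAD with standard Gaussian errors and the contrast $a=x_0$.*

- *(a) If $d/W\to c\in(0,\infty)$ and $B=1$, then $(a^\top(\hat\beta-\beta^*)-L_a)/\sigma_a$ does not tend to zero in probability.*
- *(b) If $d/W\to\infty$ and $B=(d/W)^{1/4}$, then $|a^\top(\hat\beta-\beta^*)|/\sigma_a\to\infty$ in probability.*

## 6 Conclusion and Future work

We have shown that $hd\to0$ is the sharp worst-case condition for the classical normal approximation of quantile regression, and that it suffices for the smooth losses in Huber's conjecture. We do not know whether the rate in Theorem 3 is optimal for large $d$. Other natural directions are to prove validity of the bootstrap under the same condition, and to identify the designs on which symmetric errors allow LAD to pass the threshold.

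## References

[1] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 1978.

[2] D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 1991.

[3] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. arXiv:1107.3806.

[4] P. J. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.*, 1973.

[5] P. J. Huber. *Robust Statistics*. Wiley, 1981.

[6] R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.*, 1966.

[7] J. Kiefer. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.*, 1967.

[8] V. J. Yohai and R. A. Maronna. Asymptotic behavior of M-estimators for the linear model. *Ann. Statist.*, 1979.

[9] S. Portnoy. Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Ann. Statist.*, 1985.

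[10] E. Mammen. Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.*, 1989.

[11] A. H. Welsh. On M-processes and M-estimation. *Ann. Statist.*, 1989.

[12] X. He and Q.-M. Shao. On parameters of increasing dimensions. *J. Multivariate Anal.*, 2000.

[13] X. Pan and W.-X. Zhou. Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. *Information and Inference*, 2021.

[14] A. Belloni, V. Chernozhukov, D. Chetverikov and I. Fernández-Val. Conditional quantile processes based on series or many regressors. *J. Econometrics*, 2019.

[15] X. He, X. Pan, K. M. Tan and W.-X. Zhou. Smoothed quantile regression with large-scale inference. *J. Econometrics*, 2023.

[16] A. F. Galvao, J. Gu and S. Volgushev. On the unbiased asymptotic normality of quantile regression with fixed effects. *J. Econometrics*, 2020.

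[17] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

[18] L. Lei, P. J. Bickel and N. El Karoui. Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields*, 2018.

[19] P. C. Bellec, Y. Shen and C.-H. Zhang. Asymptotic normality of robust M-estimators with convex penalty. *Electron. J. Statist.*, 2022.

[20] O. Dekel, F. Fischer and A. D. Procaccia. Incentive compatible regression learning. *J. Comput. System Sci.*, 2010.

[21] Y. Chen, C. Podimata, A. D. Procaccia and N. Shah. Strategyproof linear regression in high dimensions. *EC*, 2018.

[22] S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. *J. Phys. A*, 1998.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

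[24] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## A Overview

Sections B.1–B.4 prove the propositions of Section 4, using the normalization fixed there. Section B.5 derives the main results, and Sections B.6 and B.7 analyze the two designs.

We use the following form of symmetrization and contraction [24, Lemma 6.3 and Theorem 4.12]. Let $\phi_i$ be independent random 1-Lipschitz functions with $\phi_i(0)=0$, and let $\xi_i$ be independent uniform signs. For every convex nondecreasing $F:[0,\infty)\to[0,\infty)$,
$$\mathbb E\,F\Big(\frac1r\sup_{|\beta|\le r}\Big|\sum_i\big(\phi_i(x_i^\top\beta)-\mathbb E\phi_i(x_i^\top\beta)\big)\Big|\Big)\le\mathbb E\,F\Big(4\Big|\sum_i\xi_ix_i\Big|\Big).\tag{3}$$

## B Proof of Theoretical Results

### B.1 Proof of Proposition 6

**Definitions:** Let $\lambda_i(v)=-\mathbb E\psi_i(\varepsilon_i-v)$. For $|v|\le1/\Lambda$, we have
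$$|\lambda_i(v)|\le\Lambda|v|,\qquad|\lambda_i(v)-\gamma_iv|\le\Lambda v^2/2.\tag{4}$$
In the smooth regime this is Taylor's theorem. In the rough regime it follows from $\lambda_i(v)=\int\!\int_0^vf_i(b+y)\,dy\,d\psi_i(b)$.

Let $c_0=1/(4\Lambda)$. For $|\beta|\le r$ we have $|x_i^\top\beta|\le1/(2\Lambda^2)$, so Eqn.(4) gives
$$\mathbb EQ(\beta)=\sum_i\int_0^{x_i^\top\beta}\lambda_i(v)\,dv\ge c_0|\beta|^2.$$
Define $Z=r^{-1}\sup_{|\beta|\le r}|Q(\beta)-\mathbb EQ(\beta)|$ and $\zeta=(Z-c_0r/2)_+$.

**Prove that the minimizers lie in the ball:** The unit sphere has a $1/2$-net of size at most $5^d$. Hoeffding's inequality therefore gives $\mathbb P(|\sum_i\xi_ix_i|>y)\le5^de^{-y^2/8}$. We apply Eqn.(3) with $F(y)=(y-c_0r/2)_+^2$ and integrate this tail. Since $c_0^2r^2/512=2(d+\log(1/h))$, we obtain
$$\mathbb E\zeta^2\le128\cdot5^d\,e^{-c_0^2r^2/512}\le128h^2.$$
Let $\Omega=\{\zeta<1\}$, so that $\mathbb P(\Omega^c)\le128h^2$. On $\Omega$ we have $Z<c_0r$, because $c_0r\ge32$. Thus $Q(\beta)\ge c_0r^2-rZ>0=Q(0)$ on the sphere $|\beta|=r$, and the first claim follows by convexity.

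**Prove the bound on the subgradients:** Suppose $\beta=\beta(\theta)$ has norm $r$. Since $-\sum_ig_ix_i\in\partial Q(\beta)$,
$$\beta^\top\sum_ig_ix_i\le Q(0)-Q(\beta)\le rZ-c_0r^2\le r\zeta.$$
Taking the inner product of Eqn.(1) with $\beta$ gives $|\nu|\le\zeta+|\theta|$. This also holds when $|\beta|<r$, since then $\nu=0$. Hence $|\sum_ig_ix_i|\le\kappa r+\zeta+2|\theta|$. The claim follows from $\kappa r\le\eta$ and $\|\zeta\|\le Ch\le C\eta$. ∎

### B.2 Proof of Proposition 8

Comparing Eqn.(1) with the optimality condition for $\beta^{(i)}$ gives two identities, valid for every tilt $\theta'$:
$$\beta(\theta')=\beta^{(i)}(\theta'+g_ix_i),\tag{5}$$
$$\beta^{(i)}(\theta')=\beta(\theta'-g'x_i)\quad\text{for every }g'\in\partial\ell_i\big(\varepsilon_i-x_i^\top\beta^{(i)}(\theta')\big).\tag{6}$$
In Eqn.(5), $g_i$ is the subgradient at the tilt $\theta'$. In particular, at the tilt $\theta+ta$,
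$$v_i=V_i(t,g_i),\qquad R=A_i(t,g_i)-L_a.$$
The function $V_i(t,\cdot)$ is nondecreasing and Lipschitz. Let $V^-\le V^+$ be its values at the endpoints of $I_i$. Then $p_i:=p_i(t)=V^+-V^-$ and $v_i\in[V^-,V^+]$.

**Prove (a):** As $\varepsilon_i$ varies, $A_i(t,g_i)$ changes by at most $q_i(t)$, and $L_a$ changes by at most $|u_i|$.

**Prove (b):** The bounds $|v_i|\le m_i\le K\eta$ are immediate. For the last bound, assume $x_i\ne0$ and let $b=x_i/|x_i|$. Consider the monotone map on $\mathbb R^2$ given by
$$G(y)=\big(a^\top\beta(\theta+y_1a+y_2b),\ b^\top\beta(\theta+y_1a+y_2b)\big).$$
For $y\in[-1,1]^2$, choose the corner $y'$ of $[-2,2]^2$ whose signs agree with those of $G(y)$. Writing $|\cdot|_1$ for the $\ell_1$ norm, monotonicity gives
$$|G(y)|_1\le\langle G(y),y'-y\rangle\le\langle G(y'),y'-y\rangle\le3|G(y')|_1.$$
At each of the four corners, both coordinates of $G$ have $L^2$ norm at most $M(5+|\theta|)\le5N$. Hence $\sup_{[-1,1]^2}|G|_1$ has $L^2$ norm at most $CN$.

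By Eqn.(6), $V_i(t,z)=x_i^\top\beta(\theta+ta+(z-g')x_i)$ for some $g'$ with $|z-g'|\le1$. Therefore $m_i\le\sqrt h\sup_{[-1,1]^2}|G|_1$, which proves (b).

**Prove (c):** For fixed $|v|\le K\eta$, the score $\psi_i$ is almost surely continuous at $\varepsilon_i-v$. Thus both $g_i$ and $s_i$ lie between $\psi_i(\varepsilon_i-m_i)$ and $\psi_i(\varepsilon_i+m_i)$. By Eqn.(4), $\mathbb E_i|g_i-s_i|\le2\Lambda m_i$, and so $\mathbb E_i|w_i|\le3\Lambda m_i$.

In the same way, $-\lambda_i(V^+)\le\mathbb E_ig_i\le-\lambda_i(V^-)$. Since $\mathbb E_is_i=0$ and $v_i\in[V^-,V^+]$, Eqn.(4) gives
$$|\mathbb E_iw_i|\le\gamma_ip_i+\frac\Lambda2\max\{(V^-)^2,(V^+)^2\}.$$
Finally, $(V^\pm)^2\le v_i^2+2K\eta\,p_i\le v_i^2+p_i$ for every value of $\varepsilon_i$.

**Prove (d):** The prediction $v_i$ is nondecreasing in $\varepsilon_i$. Indeed, if $\varepsilon_i$ increased and $v_i$ decreased, the residual would increase. Then $g_i$ could not decrease, contradicting $v_i=V_i(t,g_i)$.

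Let primes denote values at an independent copy $\varepsilon_i'$. Then
$$\mathbb E_i[s_iv_i]=\tfrac12\,\mathbb E_i\mathbb E_i'\big[(s_i-s_i')(v_i-v_i')\big],$$
and the integrand is nonnegative. It equals $p_i$ when $\varepsilon_i$ and $\varepsilon_i'$ lie on opposite sides of $J_i$, both at distance more than $K\eta$ from it. Each of these two regions has probability at least $1/(2\Lambda^2)$. Hence $\mathbb E_i[s_iv_i]\ge p_i/(4\Lambda^4)$. ∎

### B.3 Proof of Proposition 9

**Definitions:** Fix all errors except $\varepsilon_i$, and let
$$\omega_i(y)=\delta^2+\Big(y-\sum_{j\ne i}u_js_j\Big)^2,\qquad Y_i(t)=\int_{I_i}\omega_i(A_i)\,\partial_zV_i\,dz.$$

**Prove that self-influence bounds influence:** The pair $(A_i,V_i)$ is the Lipschitz gradient of a convex function of $(t,z)$. Almost everywhere, its Jacobian is symmetric and positive semi-definite, so
$$(\partial_zA_i)^2\le\partial_tA_i\cdot\partial_zV_i.$$
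For each $z$, we have $\int_{\mathcal T}\partial_tA_i/\omega_i(A_i)\,dt\le\int_{\mathbb R}dy/\omega_i(y)=\pi/\delta$. Since $I_i$ has length one, the Cauchy–Schwarz inequality on $\mathcal T\times I_i$ gives
$$\bar q_i^{\,2}\le\frac1{\delta^2}\Big(\iint\frac{\partial_tA_i}{\omega_i(A_i)}\Big)\Big(\iint\omega_i(A_i)\,\partial_zV_i\Big)\le\frac\pi{\delta^2}\cdot\frac1\delta\int_{\mathcal T}Y_i(t)\,dt.\tag{7}$$

**Prove the bound on total self-influence:** Fix $t$ and let $T=a^\top\beta(\theta+ta)$. The intervals $\partial\ell_i(b)$, taken over the jump points $b$ of $\psi_i$, cover $I_i$ and have disjoint interiors.

Take $z\in\partial\ell_i(b)$ and suppose $\varepsilon_i=b+V_i(t,z)$. Then Eqn.(6) applies with $g'=z$, and shows that $T=A_i(t,z)$ and $\varepsilon_i-v_i=b$. This value of $\varepsilon_i$ is within $K\eta$ of $J_i$, where the density is at least $1/\Lambda$. Changing variables from $z$ to $\varepsilon_i$ on each interval therefore gives
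$$Y_i(t)\le\Lambda\,\mathbb E_i[\omega_i(T)\chi_i],$$
where $\chi_i$ indicates that $\varepsilon_i-v_i$ is a jump point of $\psi_i$.

Almost surely $\sum_i\chi_i\le d$. Otherwise, some $d+1$ errors would lie in one of finitely many affine subspaces of dimension at most $d$, within a region where they have a joint density. Moreover, $h\le\delta^2$, so
$$\omega_i(T)=\delta^2+(R_t+u_is_i)^2\le C(\delta^2+R_t^2).$$
Hence $\sum_i\mathbb EY_i(t)\le Cd(\delta^2+\|R_t\|^2)$. Substituting this into Eqn.(7) proves the proposition. ∎

### B.4 Proof of Proposition 10

It suffices to show, for all $\theta$ and all unit vectors $a$, that
$$\|a^\top\beta(\theta)-L_a\|\le C(\eta^\alpha N+|\theta|).\tag{8}$$
Indeed, adding $\|L_a\|\le\Lambda$, dividing by $1+|\theta|$ and taking suprema gives $M\le C+C\eta^\alpha M$. Since $M$ is finite, we get $M\le C$ for small $\eta_0$. Substituting this back into Eqn.(8) gives the proposition.

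In both regimes we use that $\sum_iv_i^2\le r^2$. Together with Cauchy–Schwarz and the bound $\|v_i\|\le C\sqrt hN$, this gives
$$\Big\|\sum_i|u_i|v_i^2\Big\|\le r\Big(\sum_iu_i^2\,\mathbb Ev_i^2\Big)^{1/2}\le C\eta N.\tag{9}$$

**Prove Eqn.(8) in the smooth regime:** By Taylor's theorem, $w_i$ differs from $(\gamma_i-\psi_i'(\varepsilon_i))v_i$ by at most $\Lambda v_i^2/2$. By independence,
$$\Big\|\sum_iu_i(\gamma_i-\psi_i'(\varepsilon_i))v_i\Big\|\le r\,\Big\|\sum_iu_i(\gamma_i-\psi_i'(\varepsilon_i))x_i\Big\|\le Cr\sqrt h\le C\eta.$$
Eqn.(8) now follows from Eqn.(2), Eqn.(9) and Proposition 6.

**Prove Eqn.(8) for step scores in the rough regime:** We use the notation of Proposition 9. Fix $t\in\mathcal T$ and suppress it from the notation. Splitting $R$ into $\mathbb E_iR$ and $R-\mathbb E_iR$ gives
$$\mathbb E[w_iR]=\mathbb E[R\,\mathbb E_iw_i]+\mathbb E[w_i(R-\mathbb E_iR)].$$
Let $D_i=\mathbb E[m_i(q_i+|u_i|)]$. By Proposition 8(a) and (c),
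$$|\mathbb E[w_iR]|\le C\big(\mathbb E[|R|p_i]+\mathbb E[|R|v_i^2]+D_i\big).\tag{10}$$

For the first term, Proposition 8(d), followed by (a) and (b), gives
$$\mathbb E[|R|p_i]=\mathbb E\big[p_i\,\mathbb E_i|R|\big]\le C\,\mathbb E\big[s_iv_i\,\mathbb E_i|R|\big]\le C\big|\mathbb E[s_iv_i|R|]\big|+CD_i.$$
The variables $s_i$ are orthogonal and have $\|s_i\|\le1$. We apply Bessel's inequality to each coordinate of $U=|R|\,\beta(\theta+ta)$:
$$\sum_i\big(\mathbb E[s_iv_i|R|]\big)^2=\sum_i\big(x_i^\top\mathbb E[s_iU]\big)^2\le h\|U\|^2\le K^2\eta^2\|R\|^2.$$
Consequently,
$$\sum_i|u_i|\,\mathbb E[|R|p_i]\le C\eta\|R\|+C\sum_i|u_i|D_i.$$

For the second term, Eqn.(9) gives $\sum_i|u_i|\,\mathbb E[|R|v_i^2]\le C\eta N\|R\|$. For the part of $D_i$ involving $|u_i|$, we have $\sum_iu_i^2\,\mathbb Em_i\le C\eta$.

We now multiply Eqn.(2) by $R$, take expectations, and use Eqn.(10) and Proposition 6. This yields
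$$\|R_t\|^2\le C(\eta N+\delta+|\theta|)\|R_t\|+C\eta+C\sum_i|u_i|\,\mathbb E[m_iq_i(t)].$$
Next we average over $t\in\mathcal T$. The envelope $m_i$ does not depend on $t$, so Propositions 8(b) and 9 give
$$\sum_i|u_i|\,\mathbb E[m_i\bar q_i]\le C\sqrt h\,N\Big(\sum_i\|\bar q_i\|^2\Big)^{1/2}\le C\eta N(1+\rho/\delta).$$
Since $\eta=\delta^2$ and $N\ge1$, we obtain
$$\rho^2\le C(\delta N+|\theta|)\rho+C\delta^2N,$$
and hence $\rho\le C(\delta N+|\theta|)$ for both choices of $\mathcal T$.

Finally, $R_t$ is nondecreasing in $t$. Thus $R_0$ lies between the averages of $R_t$ over $[-\delta,0]$ and over $[0,\delta]$. Each average has $L^2$ norm at most the corresponding $\rho$, which proves Eqn.(8).

**Extend to all scores in the rough regime:** Replace $\psi_i$ by the step function
$$\psi_i(-\infty)+\frac1k\big\lfloor k(\psi_i-\psi_i(-\infty))\big\rfloor,$$
and subtract its mean under $\varepsilon_i$. The new scores satisfy our assumptions with the same $J_i$ and $\Lambda$, so the proposition holds for them with the same constant.

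As $k\to\infty$, they converge uniformly to $\psi_i$. Hence $\gamma_i$ and $L_a$ converge, and $Q$ converges uniformly on the ball. Since $\kappa>0$ is fixed, $\beta(\theta)$ converges as well. The proposition passes to the limit by bounded convergence. ∎

### B.5 Proof of Theorem 3 and Corollary 4

As $\kappa\downarrow0$, $\beta(\pm\eta a)$ converges to the minimum-norm minimizer $\beta^\pm$ of $Q(\beta)\mp\eta a^\top\beta$ on the ball. Proposition 10 and bounded convergence give $\|a^\top\beta^\pm-L_a\|\le C\eta^\alpha$.

On $\Omega$, the estimator $\hat\beta$ minimizes $Q$ on the ball. Adding its optimality inequality to that of $\beta^\pm$ gives
$$a^\top\beta^-\le a^\top\hat\beta\le a^\top\beta^+.$$
This proves Theorem 3.

For the corollary, we may assume $\eta\le\eta_0$ by enlarging $C$. We have $\sigma_a^2\ge\Lambda^{-1}|H^{-1}a|^2\ge\Lambda^{-3}$ and $|u_is_i|\le\Lambda\sqrt h$. By the Berry–Esseen theorem, the distribution function of $L_a/\sigma_a$ is within $C\sqrt h$ of $\Phi$. By Theorem 3 and Markov's inequality,
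$$\mathbb P\big(|a^\top\hat\beta-L_a|>\eta^{1/3}\big)\le C\eta^{1/3}.$$
Since $\Phi$ is Lipschitz, the corollary follows. ∎

### B.6 Proof of Proposition 11

The coordinates of $\hat\beta-\beta^*$ are independent. Each is the $(k+1)$-th order statistic of its group, and is distributed as $\mathrm{Beta}(k+1,2k+1)-1/3$. It has mean $1/(3(W+1))$, variance $(2/9+o(1))/W$, and fourth central moment $O(W^{-2})$.

Here $\sigma_a^2=2d/(9W)$. The standardized contrast therefore has mean tending to $\sqrt{c/2}$ and variance tending to one. Lyapunov's central limit theorem completes the proof. ∎

### B.7 Proof of Theorem 12

**Definitions:** We take $\beta^*=0$. For $b\in[d]$, let $\mu_b$ be the median of the errors in group $b$, and let $S_b$ be the sum of their signs. Let $\bar\mu=x_0^\top\mu$. For the group with row $x_0$, let $S(y)=\sum_j\operatorname{sign}(\varepsilon_j-y)$. The variables
$$Z_0=\frac{S(0)}{\sqrt W},\qquad Z_1=\frac1{\sqrt{dW}}\sum_{b=1}^dS_b$$
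converge jointly to independent standard Gaussians. We have $X^\top X=W(I+x_0x_0^\top)$, $|x_0|^2=B$ and $\gamma_i=(2\pi)^{-1/2}$. A direct computation gives
$$\sigma_a^2=\frac{\pi}{2W}\cdot\frac B{1+B},\qquad\frac{L_a}{\sigma_a}=\frac{Z_1+\sqrt B\,Z_0}{\sqrt{1+B}}.$$

**Prove that LAD can ignore the shared group:** Move $\beta$ from $\mu$ to $\mu+\Delta$. Since $W$ is odd, the absolute loss of groups $1,\dots,d$ increases by at least $|\Delta|_1$. By convexity, the absolute loss of the shared group decreases by at most $|S(\bar\mu)|\sqrt{B/d}\,|\Delta|_1$. Hence $\hat\beta=\mu$ is the unique minimizer on the event
$$E=\big\{|S(\bar\mu)|<\sqrt{d/B}\big\}.$$

**Derive the limit of the medians:** By Bahadur's representation [6], $\sqrt{2W/\pi}\,\mu_b-S_b/\sqrt W\to0$ in probability. The Chernoff bound for the binomial distribution gives
$$\mathbb P(|\mu_b|>y)\le2\big(4\Phi(y)\Phi(-y)\big)^{W/2}\le2e^{-Wy^2/4},$$
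so the convergence also holds in $L^2$. These differences are independent across groups, identically distributed and symmetric. Summing them gives
$$\bar\mu=\sqrt{\frac{\pi B}{2W}}\,\big(Z_1+o_P(1)\big),\qquad\frac{\bar\mu}{\sigma_a}=\sqrt{1+B}\,\big(Z_1+o_P(1)\big).\tag{11}$$
The shared group is independent of $\bar\mu$. Given $\bar\mu$, the difference $S(\bar\mu)-S(0)$ has mean $-W(2\Phi(\bar\mu)-1)$ and variance at most $2W|\bar\mu|$.

**Prove (a):** With $B=1$, we obtain $S(\bar\mu)/\sqrt W=Z_0-Z_1+o_P(1)$. On $E$, the standardized remainder equals $(Z_1-Z_0)/\sqrt2+o_P(1)$. The event $\sqrt c/2<|Z_0-Z_1|<3\sqrt c/4$ has positive limiting probability. On it, up to a set of vanishing probability, $E$ holds and the standardized remainder exceeds $\sqrt c/3$ in absolute value.

**Prove (b):** Here $S(\bar\mu)=O_P(\sqrt{BW})$. This is $o_P(\sqrt{d/B})$ because $B^2W/d\to0$. Thus $\mathbb P(E)\to1$. Since $B\to\infty$, Eqn.(11) shows that $|a^\top\hat\beta|/\sigma_a\to\infty$ in probability. ∎
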